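# Clipping Random Kronecker Factors without Losing the Descent Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online approximations of Real-Time Recurrent Learning (RTRL) are justified by their unbiasedness. In practice, however, the gradient estimate is clipped, normalized or passed to Adam, and none of these operations preserves unbiasedness. We ask whether the Kronecker Factored RTRL estimate (KF-RTRL) of Mujika, Meier and Steger still points downhill afterwards. It need not: all three operations can reverse its mean on a network with one unit. We then give a variant with the same asymptotic costs, which uses Gaussian multipliers and rescales by expected norms. For this variant, the mean of the clipped estimate is a descent direction for every network in the KF-RTRL class, every threshold and every noise level. The rate of descent is dimension-free and optimal up to a factor of 4. Consequently, the approximation noise causes no error floor for clipped gradient descent, although it is large and asymmetric. The proof rests on Royen's monotone form of the Gaussian correlation inequality. We also show that no other independent symmetric multipliers have this property.

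## 1 Introduction

Recurrent Neural Networks (RNNs) are rarely trained with plain stochastic gradient descent (SGD). The gradient is usually clipped [1] or passed to an adaptive optimizer such as Adam [2]. The update is therefore a nonlinear function of the gradient estimate.

This matters for online learning. RTRL [3] computes untruncated gradients online, but needs $O(n^4)$ operations per step for $n$ units. The UORO algorithm [4] and the KF-RTRL algorithm of Mujika, Meier and Steger [5] replace it by cheaper random estimates. The case for these estimates is that they are unbiased. Yet the experiments in [5] use Adam, and the mean of a nonlinear function of an unbiased estimate can point uphill.

One should therefore ask whether KF-RTRL survives the optimizer. General results on clipping do not settle this. They either leave an error floor that depends on the noise, or assume a property such as symmetry that KF-RTRL lacks.

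Our answer uses the particular form of the estimate. It is the outer product of two vectors, and both are built from the same random multipliers. After two small changes, the two vectors are jointly Gaussian and the true gradient is their cross-covariance. The question then becomes a correlation inequality.

Our contributions are the following:

- We show that clipping, normalization and Adam can each turn the KF-RTRL estimate into an ascent direction.
- We define Gaussian KF-RTRL (GKF-RTRL) and prove that its estimate is aligned with the gradient on average even *conditionally on its own norm*. A corresponding statement holds for all operator norms.
- We prove that the clipping bias of GKF-RTRL is a fraction of the true gradient. On fixed data, clipped descent converges at the rate of unclipped SGD, uniformly in the threshold.
- We prove that the descent property forces the multipliers to be rotation invariant, and hence Gaussian if they are independent.

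## 2 Related Work

Random signs and norm balancing were introduced by Ollivier, Tallec and Charpiat [6], and underlie both UORO and KF-RTRL. Benzing et al. [7] find the merging step of minimum variance. Cooijmans and Martens [8] assume Gaussian noise and noise-independent scalings in order to simplify their variance computations. These are the two changes we make, so we do not claim them as new ideas. What is new is their effect on nonlinear updates. Massé and Ollivier [9] prove local convergence for RTRL and UORO, and for Adam when $\beta_2\to1$.

For general unbiased noise of variance $\sigma_{\rm tot}^2$ and threshold $\kappa$, Koloskova, Hendrikx and Stich [10] show that clipped SGD reaches a gradient norm of order $\min\{\sigma_{\rm tot},\sigma_{\rm tot}^2/\kappa\}$, and that this is tight. The floor disappears for symmetric noise [11], or under a restriction on the angle between estimate and gradient [12]. It can also be driven down by growing batches [13] or, for normalized SGD, by momentum [14]. We use none of these. Skewed noise is a known cause of failure for clipping [10, 11] and Adam [15]. Our counterexamples show that KF-RTRL produces such noise by itself, on deterministic data.

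The closest positive result we know is due to Marshall et al. [16]. In Gaussian least squares they clip a scalar residual, and Stein's lemma shows that this multiplies the mean gradient by a scalar. In our setting the clipping factor depends on the norms of two correlated vectors, and the direction of the mean does change.

Our main tool is Royen's proof of the Gaussian correlation inequality [17], as presented by Latała and Matlak [18]. We differentiate his monotonicity statement with Plackett's identity [19]. The case of a constant weight in our Lemma 2 is closely related to Hu's covariance inequality for convex functions [20].

## 3 KF-RTRL and Nonlinear Optimizers

As in the analysis of [5], we hold the parameters $\theta$ and the data fixed, so that expectations refer to the randomness of the algorithm. Unless stated otherwise, norms and inner products are Euclidean (Hilbert–Schmidt). The variance of a matrix is the sum of the variances of its entries.

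Let $h_t$ be the hidden state, $G_t=\frac{dh_t}{d\theta}$ and $H_t=\frac{\partial h_t}{\partial h_{t-1}}$. For the class of RNNs in [5, Lemma 1], which includes Tanh-RNNs,

$$G_t=H_tG_{t-1}+\hat h_t\otimes D_t,\qquad G_0=0. \tag{1}$$

Here the row vector $\hat h_t$ concatenates $h_{t-1}$ and the input $x_t$, and $D_t$ holds the derivatives of $h_t$ with respect to the pre-activations. Equation (1) is the only property of the network that we use.

KF-RTRL keeps an estimate $G'_t=u_t\otimes A_t$. At each step it draws independent signs $c_1,c_2$ and sets

$$u_t=c_1p_1u_{t-1}+c_2p_2\hat h_t,\qquad A_t=\frac{c_1}{p_1}H_tA_{t-1}+\frac{c_2}{p_2}D_t, \tag{2}$$

where $p_1^2=\|H_tA_{t-1}\|/\|u_{t-1}\|$ and $p_2^2=\|D_t\|/\|\hat h_t\|$. If one of the two Kronecker products being merged is zero, its terms are omitted.

Let $L_t$ be the loss and $\ell_t=\frac{dL_t}{dh_t}$. The gradient is $g=\ell_tG_t$ and its estimate is $g'=u_t\otimes(\ell_tA_t)$. We arrange both in the shape of the weight matrix, so that

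$$g'=XY^T,\qquad X=u_t^T,\qquad Y=(\ell_tA_t)^T .$$

We consider updates of the form $\omega(\|g'\|)\,g'$ with $\omega\ge0$. They include normalization, $g'/\|g'\|$, and clipping,

$$\operatorname{clip}_\kappa(g')=\min\{1,\kappa/\|g'\|\}\,g' .$$

We also consider the *Adam direction* at fixed parameters. For independent copies $z_1,\dots,z_K$ of one entry of $g'$, it is

$$\frac{\sum_k a_kz_k}{\sqrt{\sum_k b_kz_k^2}+\delta}, \tag{3}$$

where $a_k$, $b_k$ and $\delta$ are arbitrary positive constants.

Results for symmetric noise cannot be applied here, however the multipliers are chosen. If $g'-g$ were symmetric, then $2g-g'$ would have the law of $g'$ and hence rank at most one. This is impossible once $g$ has rank three or more.

## 4 Gaussian Kronecker Factored RTRL

GKF-RTRL differs from KF-RTRL in two ways. The random signs are replaced by one standard Gaussian per step, and $p_1$ is computed from expected norms. We measure the typical size of its estimate by

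$$s=\big(\mathbb E\|X\|^2\,\mathbb E\|Y\|^2\big)^{1/2}.$$

We assume $s>0$, since otherwise $g'=g=0$.

**Theorem 1.** *For every RNN satisfying (1) and every time $t$, the GKF-RTRL estimate has the following properties.*

1. *It is unbiased. If at all times $H_t$ has spectral norm at most $1-\epsilon$, $\|\hat h_t\|\le C_1$ and $\|D_t\|\le C_2$, then $\operatorname{Var}[G'_t]\le 2C_1^2C_2^2/\epsilon^2$ and $s\le\|\ell_t\|C_1C_2/\epsilon$.*

2. *Almost surely, $\mathbb E\big[\langle g,g'\rangle\,\big|\,\|g'\|\big]\ge0$. If $\omega:(0,\infty)\to[0,\infty)$ is convex and nonincreasing and $\omega(\|g'\|)g'$ is integrable, then*
$$\big\langle g,\ \mathbb E[\omega(\|g'\|)\,g']\big\rangle\ \ge\ \omega(3s)\,\|g\|^2 .$$

3. *For every $\kappa>0$, the mean $M=\mathbb E[\operatorname{clip}_\kappa(g')]$ satisfies*
$$\langle g,M\rangle\ge\frac{\kappa}{\kappa+3s}\|g\|^2,\qquad \|M\|^2\le\langle g,M\rangle,\qquad \|M-g\|^2\le\frac{3s}{\kappa+3s}\|g\|^2 .$$

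4. *In every entry, the mean of the Adam direction (3) has the same sign as $g$, and it is zero where $g$ is zero.*

*A step of GKF-RTRL takes $O(n^3)$ operations and $O(n^2)$ memory.*

Statements 2 to 4 need no contraction assumption, and they hold when $s$ is much larger than $\|g\|$. Statement 2 implies that no rule based on the size of the estimate can reverse its mean. This includes discarding large estimates. For normalization it gives the lower bound $\|g\|^2/(3s)$.

By statement 3, $M$ vanishes exactly when $g$ does. Otherwise the cosine between them is at least $\sqrt{\kappa/(\kappa+3s)}$, so the angle is at most $60^\circ$ when $\kappa=s$. The first bound in statement 3 is optimal up to a factor of 4. Indeed, at $t=1$ we have $\|g\|=s$, and then $\langle g,M\rangle\le\min\{1,\kappa/s\}\|g\|^2$.

To obtain the expected norms, the algorithm also stores the $n\times n$ matrix $S_t=\mathbb E[A_tA_t^T]$. This matrix is deterministic and has its own recursion.

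---

**Algorithm 1: One step of GKF-RTRL**

**Inputs:** $x_t$, the target, $h_{t-1}$, $\theta$, and $u_{t-1},A_{t-1},S_{t-1}$ (these three are initially zero).

**Outputs:** $h_t,u_t,A_t,S_t$ and the estimate $g'$.

1. Run the RNN for one step to obtain $h_t,\hat h_t,H_t,D_t,\ell_t$.
2. Set $S'=H_tS_{t-1}H_t^T$, $\ p_1=(\operatorname{tr}S'/\operatorname{tr}S_{t-1})^{1/4}$ and $p_2=(\|D_t\|/\|\hat h_t\|)^{1/2}$.
3. Draw $c_t\sim\mathcal N(0,1)$.
4. Set
$$u_t=p_1u_{t-1}+c_tp_2\hat h_t,\qquad A_t=\frac{H_tA_{t-1}}{p_1}+\frac{c_tD_t}{p_2},\qquad S_t=\frac{S'}{p_1^{2}}+\frac{D_tD_t^T}{p_2^{2}} .$$
Omit the terms with $p_1$ if $S'=0$, and those with $p_2$ if $\hat h_t\otimes D_t=0$.
5. Return $g'=u_t\otimes(\ell_tA_t)$.

---

### Theoretical motivation of the GKF-RTRL algorithm

The scalings no longer depend on the multipliers, so both factors are linear in $c_1,\dots,c_t$. This gives our first lemma. All three lemmas are proved in the appendix.

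**Lemma 1.** *The pair $(u_t,A_t)$ is centered and jointly Gaussian. It satisfies $\mathbb E[u_t\otimes A_t]=G_t$, $\mathbb E[A_tA_t^T]=S_t$ and $\mathbb E\|u_t\|^2=\operatorname{tr}S_t$.*

Hence $g=\mathbb E[XY^T]$ is the cross-covariance of a Gaussian pair. Also, $s^2=(\operatorname{tr}S_t)\,\ell_tS_t\ell_t^T$ is available online.

Royen's theorem says that scaling up the cross-covariance makes $X$ and $Y$ more likely to be small together. The derivative of this probability turns out to be an expected inner product between $g$ and the normalized estimate. This observation leads to the key lemma.

**Lemma 2.** *Let $(X,Y)$ be centered and jointly Gaussian with $g=\mathbb E[XY^T]$. Let $\phi,\psi$ be arbitrary norms, with measurable choices of subgradients $\nabla\phi,\nabla\psi$. Then for every bounded measurable $\Omega\ge0$,*
$$\mathbb E\Big[\Omega\big(\phi(X),\psi(Y)\big)\,\big\langle g,\ \nabla\phi(X)\nabla\psi(Y)^T\big\rangle\Big]\ \ge\ 0 .$$

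The matrix $\nabla\phi(X)\nabla\psi(Y)^T$ is a steepest direction for $g'$ in the operator norm defined by $\phi$ and $\psi$, in the sense of [21]. Euclidean norms give $g'/\|g'\|$, which is also the orthogonalization of $g'$. The $\ell_1$ norms give the entrywise sign of $g'$.

We now derive statement 2 of Theorem 1. It is trivial if $g=0$. Otherwise, define for Borel sets $B\subseteq(0,\infty)^2$

$$\mu(B)=\frac{1}{\|g\|^2}\,\mathbb E\big[\mathbf 1_B(\|X\|,\|Y\|)\,\langle g,g'\rangle\big].$$

This is a signed measure of total mass one. Apply Lemma 2 with Euclidean norms and $\Omega(a,b)=\mathbf 1_B(a,b)\min\{ab,N\}$, and let $N\to\infty$. This gives $\mu(B)\ge0$, so *$\mu$ is a probability measure*. Since $\|g'\|=\|X\|\|Y\|$, the conditional inequality follows.

The moments of $\mu$ are explicit. With $\Sigma=\mathbb E[XX^T]$, Isserlis' formula gives

$$\mathbb E\big[\|X\|^2\,X^TgY\big]=\|g\|^2\operatorname{tr}\Sigma+2\operatorname{tr}(g^T\Sigma g)\le3\|g\|^2\operatorname{tr}\Sigma .$$

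Thus $\int a^2\,d\mu\le3\,\mathbb E\|X\|^2$, and likewise $\int b^2\,d\mu\le3\,\mathbb E\|Y\|^2$. By Cauchy–Schwarz, $\int ab\,d\mu\le3s$. Jensen's inequality now yields

$$\big\langle g,\mathbb E[\omega(\|g'\|)g']\big\rangle=\|g\|^2\int\omega(ab)\,d\mu\ \ge\ \omega(3s)\|g\|^2 . \tag{4}$$

The equality in (4) also holds for the clipping weight $\min\{1,\kappa/z\}$. This weight is at least the convex function $\kappa/(\kappa+z)$. Because $\mu\ge0$, we may compare the two integrals, and we obtain the first bound of statement 3.

It remains to show that $M$ has no large component orthogonal to $g$. In fact, clipping acts on the gradient as a positive semidefinite preconditioner.

**Lemma 3.** *Let $(X,Y)$ be centered and jointly Gaussian, and let $\mathbb E[XX^T]$ be diagonal. Let $g_i$ and $M_i$ be the $i$-th rows of $\mathbb E[XY^T]$ and $\mathbb E[\operatorname{clip}_\kappa(XY^T)]$, written as columns. Then $M_i=P_ig_i$ for a symmetric matrix $P_i$ with $0\preceq P_i\preceq I$.*

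Rotating $X$ rotates $g$ and $M$ in the same way, so we may assume that $\mathbb E[XX^T]$ is diagonal. Then

$$\|M\|^2=\sum_ig_i^TP_i^2g_i\le\sum_ig_i^TP_ig_i=\langle g,M\rangle .$$

It follows that $\|M-g\|^2\le\|g\|^2-\langle g,M\rangle$, which completes statement 3.

### Comparison of the GKF-RTRL with the KF-RTRL algorithm

First, we compare costs and noise. GKF-RTRL needs one additional $n\times n$ matrix and a constant number of additional matrix products. Its variance bound is below the bound $16C_1^2C_2^2/(\epsilon^3(2-\epsilon))$ proved in [5], so the $O(n^{-1})$ guarantee per entry is kept. We do not claim that its actual variance is smaller. At $t=1$, for example, KF-RTRL is exact and GKF-RTRL is not.

Next, we turn to convergence. Let $f_\xi(\theta)$ be the loss at the end of a random sequence $\xi$, and let $f=\mathbb E_\xi f_\xi$. In round $k$ we draw a fresh sequence, run GKF-RTRL on it with parameters $\theta_k$, and set $\theta_{k+1}=\theta_k-\eta\operatorname{clip}_\kappa(g')$. Appendix A.8 covers summed losses and minibatches.

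**Theorem 2.** *Let $\nabla f$ be $\beta$-Lipschitz and let $f(\theta_0)-\inf f\le\Delta$. Assume that at all iterates $\mathbb E_\xi\nabla f_\xi=\nabla f$, $\ \mathbb E_\xi\|\nabla f_\xi-\nabla f\|^2\le\sigma^2$ and $s\le\bar s$. Then for every $\kappa>0$, the learning rate $\eta=\sqrt{2\Delta/(\beta K)}\big/\min\{\kappa,\sqrt3\,\bar s\}$ gives*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\theta_k)\|^2\ \le\ 14\,\bar s\sqrt{\frac{\beta\Delta}{K}}+\frac{3\bar s}{\kappa}\,\sigma^2 .$$

The first term is the usual rate of unclipped SGD and does not depend on $\kappa$. The second vanishes with the sampling noise of the data. In contrast, the general floor of [10] involves the total variance of $g'$, which is at least $s^2$ even when $\sigma=0$. Section 5 shows that clipped KF-RTRL can move uphill when $\sigma=0$.

Finally, we ask whether other multipliers would do. In its simplest form, the random factor trick estimates a sum $\langle a,b\rangle=\sum_ia_ib_i$ of scalar products by $\langle a,c\rangle\langle b,c\rangle$. This case already determines the law of $c$.

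**Theorem 3.** *Let $c$ be a random vector in $\mathbb R^m$, $m\ge3$, with the same law as $-c$. Suppose that*
$$\langle a,b\rangle\cdot\mathbb E\big[\operatorname{clip}_\kappa\big(\langle a,c\rangle\langle b,c\rangle\big)\big]\ge0\qquad\text{for all }a,b\in\mathbb R^m\text{ and }\kappa>0 .$$
*Then the law of $c$ is rotation invariant. If the entries of $c$ are independent with variance one, they are standard Gaussian.*

## 5 Counterexamples

In this section we compute the law of the KF-RTRL estimate on a network with one unit,

$$h_t=\tanh(wh_{t-1}+vx_t),\qquad h_0=0,$$

at parameters $0<w<1$ and $v=0$. There $h_t=0$, $H_t=w$, $D_t=1$ and $\hat h_t=(0,x_t)$. The $w$-components of $g$ and $g'$ vanish, so we treat both as scalars.

Given nonzero numbers $y_1,\dots,y_T$, let $\Lambda=\max_t|y_t|$. We use the inputs $x_t=w^{t-1}y_t/\Lambda\in[-1,1]$ and the loss $L=\Lambda w^{1-T}h_T$. Then $g=\sum_ty_t$.

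Put $Z_t=\Lambda w^{1-t}G'_t$, so that $g'=Z_T$. The scalings in (2) give the two factors of each summand the same absolute value. Multiplying out, we obtain

$$Z_t=Z_{t-1}+y_t\pm(\operatorname{sgn}Z_{t-1}+\operatorname{sgn}y_t)\sqrt{|Z_{t-1}y_t|}, \tag{5}$$

with a fresh uniform sign at each step. Terms of opposite sign are therefore added exactly. Terms of equal sign are merged into $\operatorname{sgn}(y_t)\big(\sqrt{|Z_{t-1}|}\pm\sqrt{|y_t|}\big)^2$.

### 5.1 Four Time-Steps

Let $y=(9,4,4,-17+\tau)$ with $0<\tau\le1$, so that $g=\tau$. By (5), $Z_2$ is $1$ or $25$, and $Z_3$ is uniform on the list $1,9,9,49$. Hence $g'-\tau$ is uniform on the list

$$-16,\quad-8,\quad-8,\quad32 .$$

**Clipping.** For $\tau=1$,

$$4\,\mathbb E[\operatorname{clip}_\kappa(g')]=\min\{33,\kappa\}-\min\{15,\kappa\}-2\min\{7,\kappa\}.$$

This is negative for every $\kappa<29$, although $g=1$. For all sufficiently small learning rates, the update increases the expected loss.

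**Normalization.** The estimate has the wrong sign with probability $3/4$, and this can cause divergence. Take $\tau=1$, replace $\tanh$ by the identity, train only $v$, and use the loss $L^2/2=v^2/2$. The estimate is then $vZ_4$. Start from a value of $v$ that is not a multiple of $\eta$. Each normalized step increases $|v|$ by $\eta$ with probability $3/4$, and otherwise decreases it by at most $\eta$. Thus $|v|\to\infty$ almost surely.

**Adam.** At $\tau=0$, every strictly decreasing $\omega$ satisfies

$$\mathbb E[g'\omega(|g'|)]=8\omega(32)-4\omega(16)-4\omega(8)<0 .$$

Given the other copies, the reciprocal of the denominator in (3) is such a function of $|z_k|$. So the mean of (3) is negative at $\tau=0$, and by continuity also for small $\tau>0$. For every choice of the constants in (3), some input sequence therefore makes the mean Adam step go uphill.

### 5.2 Long Sequences

The wrong signs do not disappear when the horizon grows. Let $w=1-1/m$, and let $y$ consist of $m$ entries $+1$ followed by $m-1$ entries $-1$. Then $g=1$.

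By (5), $Z_m$ is distributed as the square of a simple random walk after $m$ steps. Afterwards $Z_t$ decreases by one per step while it is positive, and once it is nonpositive it stays so. Hence $g'>0$ exactly when $Z_m>m-1$. As $m\to\infty$, the probability of the correct sign tends to $\mathbb P(|\mathcal N(0,1)|>1)\approx0.32$.

### 5.3 Both Changes Are Needed

Suppose we keep random signs but use the scalings of Algorithm 1. In the example of Section 5.1 the estimate becomes $(3c_1+2c_2+2c_3)^2-17+\tau$. It has the same law as before, so the same failures occur.

Suppose instead that we use Gaussian multipliers but compute $p_1$ from the realized norms. Then (5) holds with $c_t^2y_t$ in place of $y_t$. For $y=(5,-2,-2)$ we have $g=1$, and $g'>0$ exactly when $5c_1^2>2(c_2^2+c_3^2)$. This event has probability

$$1-\mathbb E\,e^{-5c_1^2/4}=1-\sqrt{2/7}<\tfrac12 . \tag{6}$$

Since $g'\neq0$ almost surely, normalization reverses the mean. So does clipping at a sufficiently small threshold.

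## 6 Conclusion

Unbiasedness does not protect KF-RTRL from clipping, normalization or Adam. Making the two Kronecker factors jointly Gaussian does, at the same asymptotic cost. The clipping bias then becomes a fraction of the true gradient, and the approximation noise alone cannot stall learning. Lemmas 2 and 3 concern arbitrary Gaussian pairs. They therefore also apply to the per-sample gradients of multi-output least squares with centered Gaussian data.

Our guarantees hold the parameters fixed during a sequence, and the statement on Adam concerns independent runs. We have not analyzed updates within a sequence, where consecutive estimates share their multipliers, and we have run no experiments. Clipping several copies of GKF-RTRL and then averaging preserves $M$. We do not know whether the descent property also holds when the copies are averaged first.

## A Appendix

### A.1 Basic Notation and Gaussian Facts

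We use two classical formulas for a centered Gaussian vector $Z$, which may be degenerate. *Isserlis' formula* is

$$\mathbb E[Z_iZ_jZ_kZ_l]=\mathbb E[Z_iZ_j]\mathbb E[Z_kZ_l]+\mathbb E[Z_iZ_k]\mathbb E[Z_jZ_l]+\mathbb E[Z_iZ_l]\mathbb E[Z_jZ_k].$$

*Stein's lemma* states that $\mathbb E[Z_iF(Z)]=\sum_j\mathbb E[Z_iZ_j]\,\mathbb E[\partial_jF(Z)]$. It holds when $F$ is continuously differentiable and both $F$ and its derivative grow at most polynomially.

For a centered jointly Gaussian pair $(X,Y)$, let $Y'$ be a copy of $Y$ that is independent of $(X,Y)$. Put $Y_\rho=\rho Y+\sqrt{1-\rho^2}\,Y'$ for $0\le\rho\le1$. The pair $(X,Y_\rho)$ has the same marginals as $(X,Y)$, and its cross-covariance is multiplied by $\rho$.

**Theorem (Royen [17]).** *For all norms $\phi,\psi$ and all $a,b>0$, the function $\rho\mapsto\mathbb P\big(\phi(X)\le a,\ \psi(Y_\rho)\le b\big)$ is nondecreasing on $[0,1]$.*

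Section 2 of [18] proves this monotonicity for symmetric boxes and nondegenerate covariance. Adding $\delta I$ to the covariance and letting $\delta\to0$ removes the nondegeneracy assumption. Applying the result to linear images of $X$ and $Y$ gives it for finite intersections of symmetric strips. Every norm ball is a decreasing limit of such intersections, which gives the form stated.

### A.2 Proof of Lemma 1

The matrices $S_t$ and the scalings are deterministic. Hence $u_t$ and $A_t$ are linear in $c_1,\dots,c_t$, and so they are centered and jointly Gaussian.

We prove the three identities by induction. They hold at $t=0$. Since $c_t$ is independent of the past, with mean zero and variance one,

$$\mathbb E[u_t\otimes A_t]=H_t\,\mathbb E[u_{t-1}\otimes A_{t-1}]+\hat h_t\otimes D_t=G_t,$$

$$\mathbb E[A_tA_t^T]=p_1^{-2}S'+p_2^{-2}D_tD_t^T=S_t .$$

Write $\nu_t=\operatorname{tr}S_t$. By the choice of $p_1$ and $p_2$,

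$$\mathbb E\|u_t\|^2=p_1^2\nu_{t-1}+p_2^2\|\hat h_t\|^2=\sqrt{\nu_{t-1}\operatorname{tr}S'}+\|\hat h_t\|\|D_t\|=\nu_t . \tag{7}$$

If $S'=0$, then $H_tA_{t-1}=0$ almost surely. So whenever the algorithm omits a pair of terms, their Kronecker product is zero. The three identities and the last equality in (7) then remain valid. $\square$

### A.3 Proof of Lemma 2

We may assume $g\ne0$. The supports of $X$ and $Y$ are then nonzero subspaces. If $\Pi_X,\Pi_Y$ are the orthogonal projections onto them, then $g=\Pi_Xg\Pi_Y$. For $x$ in the support of $X$, the vector $\Pi_X\nabla\phi(x)$ is a subgradient of the restriction of $\phi$ to that support, and the same holds for $Y$. Restricting to the supports, we may assume that $X$ and $Y$ each have a density. In particular, almost surely they are nonzero and are points of differentiability of $\phi$ and $\psi$.

Let $\alpha_1,\alpha_2\ge0$ be continuous with compact support in $(0,\infty)$, and define

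$$\Phi(x)=\int_{\phi(x)}^\infty\alpha_1(a)\,da,\qquad\Psi(y)=\int_{\psi(y)}^\infty\alpha_2(b)\,db .$$

These functions are Lipschitz with compact support. Almost everywhere, $\nabla\Phi=-\alpha_1(\phi)\nabla\phi$ and $\nabla\Psi=-\alpha_2(\psi)\nabla\psi$. By Fubini's theorem,

$$F(\rho):=\mathbb E[\Phi(X)\Psi(Y_\rho)]=\iint\alpha_1(a)\alpha_2(b)\,\mathbb P\big(\phi(X)\le a,\ \psi(Y_\rho)\le b\big)\,da\,db .$$

By Royen's theorem, $F$ is nondecreasing.

For $\rho<1$ the pair $(X,Y_\rho)$ has a smooth density $q_\rho$. Differentiating its characteristic function gives Plackett's identity,

$$\partial_\rho q_\rho=\sum_{i,j}g_{ij}\,\partial_{x_i}\partial_{y_j}q_\rho .$$

Integrating by parts once in $x$ and once in $y$, we obtain

$$0\le F'(\rho)=\mathbb E\big[\nabla\Phi(X)^Tg\,\nabla\Psi(Y_\rho)\big]. \tag{8}$$

We now let $\rho\to1$. Given $\delta>0$, choose a bounded continuous $R$ with $\mathbb E\|\nabla\Psi(Y)-R(Y)\|\le\delta$. The same bound holds for $Y_\rho$, which has the law of $Y$. Since $Y_\rho\to Y$ almost surely,

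$$\limsup_{\rho\to1}\ \mathbb E\|\nabla\Psi(Y_\rho)-\nabla\Psi(Y)\|\le2\delta .$$

As $\nabla\Phi$ is bounded and $\delta$ is arbitrary, the expectation in (8) is also nonnegative at $\rho=1$. This proves the lemma for $\Omega(a,b)=\alpha_1(a)\alpha_2(b)$.

Finally, the expectation in the lemma is the integral of $\Omega$ against a finite signed measure on $(0,\infty)^2$. By bounded pointwise limits, this measure is nonnegative on every half-open rectangle, and hence on finite disjoint unions of such rectangles. By the monotone class theorem it is nonnegative on all Borel sets. $\square$

The argument can be reversed. Lemma 2 applied to $(X,Y_\rho)$ shows that the right side of (8) is nonnegative. Concentrating $\alpha_1$ and $\alpha_2$ at single points then recovers Royen's theorem. Thus the descent property for all norms is equivalent to the monotone form of the Gaussian correlation inequality.

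### A.4 Proof of Lemma 3

The idea is to apply Stein's lemma to a modified function, chosen so that the term from the derivative in $X_i$ is absorbed.

For $q\ge0$, let $V(q,y)$ be the projection of $y$ onto the centered ball of radius $\kappa/\sqrt q$, with $V(0,y)=y$. Then

$$M_i=\mathbb E\big[X_i\,V(\|X\|^2,Y)\big].$$

The function $V$ is continuous and satisfies $\|V(q,y)\|\le\|y\|$. For fixed $q$ it is 1-Lipschitz and is the gradient of a convex function of $y$.

Let $V_\delta(q,y)=\mathbb E\,V(q,y+\delta Z)$, where $Z$ is a standard Gaussian vector. Then $\|V_\delta-V\|\le\delta\,\mathbb E\|Z\|$. The Jacobian $\partial_yV_\delta$ is continuous in $(q,y)$, symmetric, and satisfies $0\preceq\partial_yV_\delta\preceq I$.

Let $\lambda=\mathbb E X_i^2$. If $\lambda=0$, then $M_i=g_i=0$ and we are done. Otherwise define

$$R(q,y)=\frac1{2\lambda}\int_q^\infty V_\delta(r,y)\,e^{-(r-q)/(2\lambda)}\,dr .$$

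This is an average of the maps $V_\delta(r,\cdot)$, so $\partial_yR$ is symmetric with $0\preceq\partial_yR\preceq I$. Differentiating in $q$ gives

$$R-2\lambda\,\partial_qR=V_\delta .$$

The map $(x,y)\mapsto R(\|x\|^2,y)$ is continuously differentiable, and it and its derivative grow at most polynomially. Since $X_i$ is uncorrelated with the other entries of $X$, Stein's lemma gives

$$\mathbb E[X_iR]=2\lambda\,\mathbb E[X_i\,\partial_qR]+\mathbb E[\partial_yR]\,g_i ,$$

where all functions are evaluated at $(\|X\|^2,Y)$. Therefore $\mathbb E[X_iV_\delta]=P^\delta g_i$ with $P^\delta=\mathbb E[\partial_yR]$.

As $\delta\to0$, the left side tends to $M_i$. The symmetric matrices between $0$ and $I$ form a compact set, so we can take any limit point of $P^\delta$ as $P_i$. $\square$

### A.5 Proof of Theorem 1

Statements 2 and 3 were derived in Section 4. The costs are immediate from Algorithm 1, as all its matrices have size $O(n)\times O(n)$.

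*Statement 1.* Unbiasedness is part of Lemma 1. Under the stated bounds,

$$\operatorname{tr}S'=\mathbb E\|H_tA_{t-1}\|^2\le(1-\epsilon)^2\nu_{t-1}.$$

By (7), $\nu_t\le(1-\epsilon)\nu_{t-1}+C_1C_2$, and hence $\nu_t\le C_1C_2/\epsilon$. Isserlis' formula gives $\mathbb E\|G'_t\|^2=\nu_t^2+2\|G_t\|^2$, and Cauchy–Schwarz gives $\|G_t\|\le\nu_t$. Thus

$$\operatorname{Var}[G'_t]=\nu_t^2+\|G_t\|^2\le2\nu_t^2 .$$

Moreover, $s^2=\nu_t\,\ell_tS_t\ell_t^T\le\|\ell_t\|^2\nu_t^2$. The same computation for $(X,Y)$ shows

$$\mathbb E\|g'\|^2=s^2+2\|g\|^2\le3s^2 . \tag{9}$$

*Statement 4.* Let $z=X_iY_j$. If $g_{ij}=0$, then $X_i$ and $Y_j$ are independent and $z$ is symmetric. The mean of (3) is then zero, because (3) is odd in $(z_1,\dots,z_K)$.

Otherwise we may assume $g_{ij}>0$, by changing the sign of $Y_j$. We claim that $\mathbb E[z\,\omega(|z|)]>0$ for every bounded measurable $\omega>0$. If $(X_i,Y_j)$ is degenerate, then $z>0$ almost surely and the claim is clear. If not, its density has the form $q_0(x,y)e^{\zeta xy}$, where $\zeta>0$ and $q_0>0$ is even in each variable. Averaging over $y\mapsto-y$ gives

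$$\mathbb E[z\,\omega(|z|)]=\iint q_0(x,y)\,\omega(|xy|)\,xy\sinh(\zeta xy)\,dx\,dy>0 .$$

Now write (3) as a sum over $k$, and in the $k$-th term condition on all copies except $z_k$. The claim shows that each term has positive mean. $\square$

### A.6 Proof of Theorem 2

Let $\gamma=\kappa/(\kappa+3\bar s)$ and $m=\min\{\kappa,\sqrt3\,\bar s\}$. Fix $\theta_k$ and $\xi$, and let $g=\nabla f_\xi(\theta_k)$. By Young's inequality and statement 3 of Theorem 1,

$$\langle\nabla f,M\rangle\ \ge\ \langle g,M\rangle-\tfrac12\|M\|^2-\tfrac12\|g-\nabla f\|^2\ \ge\ \tfrac\gamma2\|g\|^2-\tfrac12\|g-\nabla f\|^2 .$$

Since $\mathbb E_\xi\|g\|^2=\|\nabla f\|^2+\mathbb E_\xi\|g-\nabla f\|^2$, averaging over $\xi$ gives

$$\mathbb E_\xi\langle\nabla f,M\rangle\ge\tfrac\gamma2\|\nabla f\|^2-\tfrac{1-\gamma}2\sigma^2 .$$

By (9), $\mathbb E\|\operatorname{clip}_\kappa(g')\|^2\le m^2$. Smoothness therefore implies

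$$\mathbb Ef(\theta_{k+1})\le\mathbb Ef(\theta_k)-\frac{\eta\gamma}2\mathbb E\|\nabla f(\theta_k)\|^2+\frac{\eta(1-\gamma)}2\sigma^2+\frac{\beta\eta^2m^2}2 .$$

Summing over $k$ and inserting $\eta$, we obtain

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\theta_k)\|^2\le\frac{2m}\gamma\sqrt{\frac{2\beta\Delta}K}+\frac{1-\gamma}\gamma\sigma^2 .$$

Finally, $(1-\gamma)/\gamma=3\bar s/\kappa$ and $m/\gamma=m+3\bar s\,m/\kappa\le(3+\sqrt3)\bar s$. The theorem follows because $2\sqrt2\,(3+\sqrt3)<14$. $\square$

### A.7 Proof of Theorem 3

Let $e_1,e_2$ be any orthonormal pair, and put $Q=\langle e_1,c\rangle^2-\langle e_2,c\rangle^2$. Apply the hypothesis to $a=e_1+e_2$ and $b=e_1-e_2+\delta a$, for which $\langle a,b\rangle=2\delta$. Letting $\delta\to0$ from both sides, bounded convergence gives

$$0=\mathbb E[\operatorname{clip}_\kappa(Q)]=\int_0^\kappa\big(\mathbb P(Q>x)-\mathbb P(Q<-x)\big)\,dx\qquad\text{for all }\kappa>0 .$$

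Hence $Q$ is symmetric.

Consider the complex random variable $\zeta=(\langle e_1,c\rangle+i\langle e_2,c\rangle)^2$. Rotating the pair $e_1,e_2$ by an angle $\alpha$ replaces $Q$ by $\operatorname{Re}(e^{-2i\alpha}\zeta)$. So all one-dimensional projections of $\zeta$ are symmetric. By the Cramér–Wold theorem, $\zeta$ and $-\zeta$ have the same law. It follows that

$$2\langle e_1,c\rangle^2=|\zeta|+\operatorname{Re}\zeta\qquad\text{and}\qquad2\langle e_2,c\rangle^2=|\zeta|-\operatorname{Re}\zeta$$

have the same law. Since $c$ is symmetric, so do $\langle e_1,c\rangle$ and $\langle e_2,c\rangle$.

For $m\ge3$, any two unit vectors are orthogonal to a common third one. Hence $\langle e,c\rangle$ has the same law for all unit vectors $e$, and $c$ is rotation invariant. The last claim is Maxwell's theorem: a rotation invariant vector with at least two independent entries is Gaussian. $\square$

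### A.8 Extending GKF-RTRL to Summed Losses and Minibatches

**Summed losses.** Append the running sum $\sum_{r\le t}L_r$ to the hidden state as one more unit. The extended state satisfies (1) with the same $\hat h_t$ and with

$$H_t^+=\begin{pmatrix}H_t&0\\ \ell_tH_t&1\end{pmatrix},\qquad D_t^+=\begin{pmatrix}D_t\\ \ell_tD_t\end{pmatrix}.$$

The summed loss is the last coordinate of the final state. Unbiasedness, statements 2 to 4 of Theorem 1, and Theorem 2 therefore apply to it. The bounds of statement 1 do not, because $H_t^+$ is not a strict contraction, and $s$ may grow with the length of the sequence.

**Minibatches.** Let $(X_b,Y_b)$, $b=1,\dots,B$, be the factors of independent runs on $B$ sequences with gradients $g_b$. For small thresholds, both obvious ways of clipping can fail. Take three one-step sequences with gradients $5,-2,-2$. Their summed estimate $5c_1^2-2c_2^2-2c_3^2$ is more often negative than positive, by (6). Clipping each term first gives a sum with mean $-\kappa+o(\kappa)$.

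The remedy is to mix the factors before clipping. Let $B$ be a power of two, and let $O\in\{\pm1\}^{B\times B}$ be a Hadamard matrix, so that $O^TO=BI$. Define

$$\tilde X_k=\frac1{\sqrt B}\sum_bO_{kb}X_b,\qquad\tilde Y_k=\frac1{\sqrt B}\sum_bO_{kb}Y_b ,$$

and use the update $\frac1B\sum_k\operatorname{clip}_\kappa(\tilde X_k\tilde Y_k^T)$. The mixing takes $O(nB\log B)$ operations with the fast Walsh–Hadamard transform.

By orthogonality, $\sum_k\tilde X_k\tilde Y_k^T=\sum_bX_bY_b^T$. So the update is the ordinary batch estimate whenever no term is clipped. By independence, all pairs $(\tilde X_k,\tilde Y_k)$ have the same centered Gaussian law, and their cross-covariance is the *batch* gradient $\frac1B\sum_bg_b$. Statement 3 of Theorem 1 therefore holds for the mean of the update and the batch gradient, with

$$s^2=\Big(\frac1B\sum_b\mathbb E\|X_b\|^2\Big)\Big(\frac1B\sum_b\mathbb E\|Y_b\|^2\Big).$$

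By convexity, the second moment bound in Appendix A.6 also holds for this update. Theorem 2 thus applies, with $\sigma^2$ the variance of the exact batch gradient.
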